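# Effective sample size enlargement for causal inference with bounded kernels and crossed discrete covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

With one discrete confounder taking $d$ values, a treatment effect can be estimated consistently from $n$ observations exactly when $d=o(n\log n)$. We show that this gain from $n$ to $n\log n$ is available for every bounded kernel. Throughout we assume strict positivity and a bounded outcome, and the covariate distribution is arbitrary and unknown.

Suppose the outcome regression and the inverse propensity score have kernel norms at most $R_1,R_2\ge1$, and let $r_i=\min\{1,R_i^2/(n\log n)\}$. We estimate the mean potential outcome with mean squared error of order $r_1r_2+n^{\delta-1}$, for any fixed $\delta>0$. Either model may be dropped, in which case its factor $r_i$ equals one. The rate $r_1r_2$ is minimax when it exceeds $n^{\delta-1}$ and the kernel has $n\log n$ points with a uniformly positive definite Gram matrix.

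We then consider a fixed number of crossed discrete covariates with $d$ levels in total. If both nuisance functions are additive with bounded coefficients, the minimax rate is $\min\{1,d^2/(n\log n)^2\}+1/n$. If instead the outcome or the treatment follows a logistic model with bounded coefficients, consistent estimation is possible if and only if $d=o(n\log n)$. Our main tool is a one-pass stochastic gradient method whose error is a term as small as ridge bias at sample size $n\log n$, plus noise that is small in every fixed direction.

## 1 Introduction

How many observations are needed to adjust for a complex set of confounders? Standard theory asks that the outcome regression or the propensity score be learned accurately. In a dense model with $d$ parameters this takes $n\gg d$.

Zeng, Balakrishnan, Han and Kennedy (2024) studied the question for a single covariate with $d$ categories. They showed that the usual estimators have mean squared error of order $d^2/n^2+1/n$, and they proved a lower bound of order $d^2/(n\log n)^2+1/n$. Tan and Syrgkanis (2026) report an estimator that attains this lower bound. In the saturated model, then, $n$ observations do the work of $n\log n$. The same *effective sample size enlargement* is known for entropy and support size (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016, 2019; Orlitsky et al., 2016).

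These results use the fact that the target is a sum over disjoint cells, each of which can be handled through its own counts. But covariates are rarely crossed into a single saturated variable, since the number of cells is then the product of the numbers of levels. Analysts fit main effects, selected interactions or kernel models. The parameters of such models are coupled through an unknown and possibly singular Gram operator, and there are no separate cells to count.

For these models, guarantees that allow a general covariate distribution stop at the scale $n$. Kernel balancing has mean squared error of order $R^2/n$ over a ball of radius $R$ (Yu and Szepesvári, 2012; see also Kallus, 2020; Hirshberg and Wager, 2021). Series estimators with fast remainders use fewer than $n$ basis functions (Newey and Robins, 2018). Leave-out methods for two-way fixed effects require a connected sample graph (Kline et al., 2020). Recent refinements of double machine learning are stated in terms of the errors of the nuisance learners (Gu et al., 2026; Gu, 2026), so they do not cover the case where neither nuisance function can be learned.

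Results for dense models with $n<d$ restrict the design. Celentano and Wainwright (2023) and Chen et al. (2024) use Gaussian-type covariates with known covariance. Closest to our work, Kong and Valiant (2018) estimate the residual variance of a linear model from $o(d)$ observations by approximating the inverse covariance with a polynomial. Their gain is larger than a logarithm, but it needs moment and spectral conditions that exclude dummy variables.

In this paper we show that the enlargement needs neither discreteness nor conditions on the covariate distribution. Under strict positivity and bounded outcomes, our contributions are as follows.

1. For every bounded kernel, we construct a regression estimator whose error has two parts (Theorem 1). One is bounded by the ridge approximation error at penalty $1/(n\log n)$. The other may be large, but it is centered and has variance at most of order $n^{\delta-1}$ in each fixed direction.

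2. We deduce an oracle inequality for a doubly robust estimator (Theorem 2). Over kernel balls it gives the rate $r_1r_2+n^{\delta-1}$, without knowledge of the radii. Without a propensity model, the balancing rate $R^2/n$ improves to $R^2/(n\log n)$ for polynomially large $R$.

3. We prove a matching lower bound when $r_1r_2\ge n^{\delta-1}$ and the kernel separates enough points (Theorem 3 and Corollary 1). In this regime a single discrete covariate is least favorable among all bounded kernels, up to constants.

4. For a fixed number of crossed discrete covariates with bounded coefficients, we find the minimax rate under additive models (Corollary 2) and the consistency threshold under logistic models (Theorem 4). The relevant dimension is the sum of the numbers of levels, and it may exceed $n$.

Section 2 gives the setup. Section 3 presents the estimator and the general bounds, and Section 4 treats crossed covariates. Section 5 discusses limitations. All proofs are in the appendix.

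## 2 Setup and Notation

### 2.1 Data Generating Process

The data are $n$ independent copies of $Z=(X,A,Y)$. Here $X$ lies in a measurable space $\mathcal X$, $A\in\{0,1\}$ and $Y\in[0,1]$. Write $P$ for the law of $X$, and
$$
\pi(x)=\mathbb P(A=1\mid X=x),\qquad \omega=1/\pi,\qquad \mu(x)=\mathbb E(Y\mid X=x,A=1).
$$

The analyst chooses a measurable feature map $\phi:\mathcal X\to\mathcal H$ into a separable Hilbert space, with $\|\phi(x)\|_{\mathcal H}\le1$. Equivalently, the kernel $\langle\phi(x),\phi(x')\rangle_{\mathcal H}$ is bounded by one. For $\beta\in\mathcal H$, let $\Phi\beta$ denote the function $x\mapsto\langle\beta,\phi(x)\rangle_{\mathcal H}$.

A single discrete covariate corresponds to orthonormal vectors $\phi(1),\phi(2),\dots$. Two feature maps can be combined as $(\phi_1,\phi_2)/\sqrt2$. Adding an intercept, or using different features for $\mu$ and $\omega$, therefore changes only constants.

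### 2.2 Causal Assumptions and Other Notation

**Assumption 1 (Positivity).** $\epsilon\le\pi(X)\le1-\epsilon$ for a known constant $\epsilon\in(0,1/2)$.

Our target is $\psi=\mathbb E\,\mu(X)$. Under consistency and no unmeasured confounding it equals the mean potential outcome $\mathbb E Y^1$. The statistical results use only Assumption 1. Our upper bounds give the average treatment effect by subtraction when their hypotheses hold in both arms. The uncentered nonparametric efficient influence function is
$$
\chi(Z)=\mu(X)+A\,\omega(X)\{Y-\mu(X)\}.
$$

Throughout, $N=n\log n$. We measure the complexity of a function $f$ by
$$
K(f)=\inf_{\beta\in\mathcal H}\left\{\int(f-\Phi\beta)^2\,dP+\frac{1+\|\beta\|_{\mathcal H}^2}{N}\right\}.\tag{1}
$$
Up to the term $1/N$, this is the value of population ridge regression with penalty $1/N$.

Let $Q(dx)=\pi(x)P(dx)$. Norms and inner products without a subscript are those of $L_2(Q)$. We write $\mathbb P_n$ for the sample average and $\wedge,\vee$ for minimum and maximum. For a model $\mathcal P$, the minimax risk is
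$$
R^*(\mathcal P)=\inf_{\hat\psi}\sup_{\mathcal P}\mathbb E(\hat\psi-\psi)^2.
$$
Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\epsilon$, $\delta$ and other quantities declared fixed. They never depend on $n$, the dimension, the radii or $P$.

## 3 Average Treatment Effects

Both nuisance functions solve a problem of the form
$$
\mathbb E(V\mid X)=\pi(X)f(X),\qquad V\in[0,1],\quad 0\le f\le1,\tag{2}
$$
with $V$ observed. The choice $V=AY$ gives $f=\mu$. The constant $V=\epsilon$ gives $f=\epsilon\omega$, as in Riesz regression (Chernozhukov et al., 2021).

To estimate $f$, fix $\delta\in(0,1]$ and a step size $\theta>0$, and set
$$
L=1+\frac\delta8\log n,\qquad \kappa=\frac Ln,\qquad \gamma_t=1+\kappa t,\qquad T_t=2n^{\delta/8}e^{\kappa t}.
$$
The algorithm keeps a vector $z_t\in\mathcal H$ and an offset function $u_t$, both starting at zero. For $t=0,\dots,n-1$,
$$
\begin{aligned}
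y_t&=u_t+\Phi z_t,\qquad h_t=(y_t\wedge T_t)\vee(-T_t),\\
z_{t+1}&=z_t-\theta\{A_{t+1}y_t(X_{t+1})-\gamma_tV_{t+1}\}\phi(X_{t+1}),\\
u_{t+1}&=u_t+\kappa(h_t-u_t).
\end{aligned}\tag{3}
$$
The output is $\hat f=\sum_{t<n}h_t\big/\sum_{t<n}\gamma_t$.

Thus $z_t$ runs stochastic gradient descent toward a slowly growing target, while $u_t$ accumulates the clipped predictions. Evaluating $\hat f$ at $n$ points takes $O(n^2)$ kernel evaluations and arithmetic operations.

### 3.1 Upper Bound

**Theorem 1.** *For each $\delta\in(0,1]$ there are $\theta>0$ and $C<\infty$, depending only on $\delta$, with the following property. For every $n\ge16$, every feature map bounded by one and every distribution satisfying (2), we have $\sup_x|\hat f(x)|\le Cn^{\delta/4}$ and*
$$
\hat f=f+D+W,
$$
*where $\mathbb EW=0$ and, for every fixed $g\in L_2(Q)$,*
$$
\mathbb E\|D\|^2\le C\,K(f),\qquad
\mathbb E\langle g,W\rangle^2\le \frac{Cn^{\delta/2}}{n}\|g\|^2,\qquad
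\mathbb E\|W\|^2\le Cn^{\delta/2}\,\frac{n\wedge\dim\mathcal H}{n}.
$$

The estimator $\hat f$ need not be consistent for $f$. With many more than $n$ equally likely categories, no estimator is. Theorem 1 says that the unlearnable part of the error can be turned into noise that averages out.

To see where the logarithm comes from, ignore the clipping and consider an eigendirection of the Gram operator with eigenvalue $\lambda$. There the mean of (3) is a damped oscillator with natural frequency $\sqrt{\theta\kappa\lambda}$. In $n$ steps it resolves eigenvalues down to $1/(\theta nL)$, whereas gradient descent reaches only $1/(\theta n)$. The price is that noise can grow by a factor $e^{O(L)}$, which is a small power of $n$.

It is known that momentum accelerates the mean of stochastic gradient iterates (Loizou and Richtárik, 2020). It is also known that it cannot in general accelerate their mean squared error (Jain et al., 2018). For a scalar target, acceleration of the first kind is almost enough.

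The remaining obstacle is that unclipped iterates can be very large at rare covariate values. Clipping removes these values but destroys linearity. The proof treats the clipping as a monotone operation, using an energy of the kind familiar from primal–dual methods. The threshold $T_t$ grows faster than the noise, so the energy dissipated by the recursion pays for the occasions when noise is clipped.

We estimate $\psi$ by double cross-fitting (Newey and Robins, 2018). Discard at most two observations and split the rest into three equal folds. Use (3) to compute $\hat\mu$ on the first fold and $\epsilon\hat\omega$ on the second. Average
$$
\hat\mu(X)+A\,\hat\omega(X)\{Y-\hat\mu(X)\}
$$
over the third fold. Let $\hat\psi$ be the mean of the three estimates obtained by rotating the folds.

**Theorem 2.** *Let Assumption 1 hold and let $n\ge48$. For every feature map bounded by one and every covariate distribution,*
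$$
\mathbb E(\hat\psi-\mathbb P_n\chi)^2\lesssim K(\mu)K(\omega)+n^{\delta}\left\{\frac{K(\mu)+K(\omega)}{n}+\frac{n\wedge\dim\mathcal H}{n^2}\right\}.
$$
*In particular, $\mathbb E(\hat\psi-\psi)^2\lesssim K(\mu)K(\omega)+n^{\delta-1}$.*

Neither nuisance function has to lie in the span of the features. Both $K(\mu)$ and $K(\omega)$ are bounded, so for $\delta<1$ the estimator is consistent as soon as one of them tends to zero.

### 3.2 Minimax Lower Bound

For $R_1,R_2\in[1,\infty]$, let $\mathcal P_\phi(R_1,R_2)$ consist of the distributions satisfying Assumption 1 for which, almost surely,
$$
\mu=\alpha_1+\Phi\beta_1,\qquad \omega=\alpha_2+\Phi\beta_2,\qquad \alpha_i\in\mathbb R,\quad\|\beta_i\|_{\mathcal H}\le R_i.
$$
An infinite radius means that the corresponding function is unrestricted. Put $r_i=1\wedge(R_i^2/N)$.

Fix $c_0>0$. We say that $\phi$ *contains $d$ categories* if there are points $x_0,\dots,x_d$ whose Gram matrix has smallest eigenvalue at least $c_0$.

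**Theorem 3.** *There is a constant $C=C(\epsilon,c_0)$ such that, if $\phi$ contains $d$ categories, $n\ge C$ and $R_2^2\wedge d\ge C\log^2n$, then*
$$
R^*\{\mathcal P_\phi(R_1,R_2)\}\gtrsim\frac{(R_1^2\wedge d\wedge N)(R_2^2\wedge d\wedge N)}{N^2}+\frac1n.
$$

The proof uses moment matching, following Wu and Yang (2016) and Zeng et al. (2024). We need a version in which the two nuisance functions vary by separate and possibly small amounts.

**Lemma 1.** *Let $0<a\le1/2$ and $0<b\le1-2\epsilon$. Let $\mathcal D(d,a,b)$ consist of the distributions with $X\in\{x_0,\dots,x_d\}$, binary $Y$, and*
$$
\mu(x_0)=\tfrac12,\quad\omega(x_0)=2,\qquad \mu(x_k)\in\{\tfrac12\pm a\},\quad \omega(x_k)\in\{2\pm b\}\quad(k\ge1).
$$
*These distributions satisfy Assumption 1. There are absolute constants $c,C>0$ such that, for $n\ge C$ and $Cb^{-2}\log^2n\le d\le N$,*
$$
R^*\{\mathcal D(d,a,b)\}\ge c\,(abd/N)^2.
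$$

**Corollary 1.** *Fix $\delta\in(0,1]$. For every feature map bounded by one,*
$$
R^*\{\mathcal P_\phi(R_1,R_2)\}\lesssim r_1r_2+n^{\delta-1}.
$$
*If $\phi$ contains $\lfloor N\rfloor$ categories and $r_1r_2\ge n^{\delta-1}$, then for large $n$*
$$
R^*\{\mathcal P_\phi(R_1,R_2)\}\asymp\left(1\wedge\frac{R_1^2}{n\log n}\right)\left(1\wedge\frac{R_2^2}{n\log n}\right).
$$

The condition on $\phi$ holds for a covariate with countably many categories. It also holds for the Gaussian, Laplace and Matérn kernels on all of $\mathbb R^p$, by taking points far apart. For these kernels, and with no propensity model, uniformly consistent estimation is possible exactly when $R_1^2=o(n\log n)$. For a smooth kernel on a compact domain the upper bound still holds, but it need not be sharp.

## 4 Role of Additive Structure

Suppose now that $X$ consists of $m$ categorical variables with $d$ levels in total, where $m$ is fixed. Each level occurs somewhere in $\mathcal X$, and the joint distribution is arbitrary. An interaction can be included by listing it as one more categorical variable.

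### 4.1 Linear Models

We consider two models, both under Assumption 1.

* **Additive model.** Each of $\mu$ and $\omega$ is almost surely a sum of $m$ level effects, one for each variable. All effects lie in $[-B,B]$ for a fixed $B\ge3$.
* **Dense linear model.** Here $X\in\{-1,1\}^d$ instead. Each of $\mu$ and $\omega$ is almost surely affine in $X$, with a slope vector of Euclidean norm at most one.

**Corollary 2.** *In both models, for all large $n$ and all $d$,*
$$
R^*\asymp\left(1\wedge\frac{d}{n\log n}\right)^2+\frac1n .
$$
*If $d=o(\sqrt n\log n)$, the estimator with $\delta=1/4$ satisfies $\hat\psi=\mathbb P_n\chi+o_{\mathbb P}(n^{-1/2})$. If the restriction is imposed on only one of $\mu$ and $\omega$, then $R^*\to0$ if and only if $d=o(n\log n)$.*

The additive model with $m=1$ and $B\ge1/\epsilon$ is the saturated model, and we recover the rate of Zeng et al. (2024) and Tan and Syrgkanis (2026). The case $m=2$ is the two-way fixed effects model. When $n\ll d\ll n\log n$, most observations may share no level with any other observation, and $\psi$ is still estimable.

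### 4.2 Logistic Models

Binary treatments and outcomes are usually modeled through a link function. Theorem 1 does not cover this case, because a nonlinear function of $\hat f$ turns the noise $W$ into bias. A different construction gives the same consistency threshold.

Let $\phi:\mathcal X\to[0,1]^d$ satisfy $\sum_j\phi_j(x)\le1$. Dummy variables divided by $m$ are one example, and the word frequencies of a document are another. Fix $B>0$ and two known, nondecreasing, 1-Lipschitz links $\sigma_1,\sigma_2:\mathbb R\to[0,1]$. Let $\mathcal G_\phi$ consist of the distributions satisfying Assumption 1 for which *at least one* of
$$
\mu=\sigma_1(\Phi\beta),\qquad \epsilon\omega=\sigma_2(\Phi\beta)
$$
holds with some $\beta\in[-B,B]^d$. The analyst need not know which.

Logistic models for the outcome and the treatment correspond to
$$
\sigma_1(u)=(1+e^{-u})^{-1},\qquad \sigma_2(u)=1\wedge\epsilon(1+e^{u}).
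$$

**Theorem 4.** *Fix $\epsilon$, $B$ and the links. If $d=o(n\log n)$, then $R^*(\mathcal G_\phi)\to0$, uniformly over feature maps of this form. Conversely, take the logistic links and the dummy coding of a fixed number of categorical variables. Then $d=o(n\log n)$ is necessary for $R^*\to0$, even when both models are known to hold.*

The proof runs a bounded number of steps of a preconditioned GLMtron iteration (Kakade et al., 2011) at the population level. It then estimates a polynomial approximation of that iteration without bias. The logarithm enters through the preconditioner, which is related to the Poisson smoothing of Orlitsky et al. (2016).

## 5 Discussion

In norm-bounded linear and kernel models, the worst-case sample size needed to adjust for confounding is smaller, by a logarithmic factor, than the sample size needed to learn a nuisance function. The discrete covariate model determines this worst case for all bounded kernels at once.

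Several questions remain open. For infinite-dimensional features, our bounds do not match within a subpolynomial factor of the parametric rate. Theorem 4 gives a threshold but no rate, and it does not cover links applied to general kernels. All results use random sampling of the covariates and a fixed positivity constant. Finally, the step size in Theorem 1 comes from a conservative moment inequality, and we make no claim about performance at moderate sample sizes.

# Appendix

## A Proof of Main Results

### A.1 Proof of Theorem 1

View $\Phi$ as an operator from $\mathcal H$ to $L_2(Q)$, with adjoint $\Phi^*g=\int g\phi\,dQ$. The operators $G=\Phi^*\Phi$ and $\Gamma=\Phi\Phi^*$ are positive semidefinite with trace at most one. Let $\mathbb E_t$ denote expectation given the first $t$ observations.

For $n\ge16$ we have $\kappa\le1/8$, $\kappa^2\le1/n$ and $\gamma_t\le T_t/2$. Take $\theta\le1/8$ and put $q=2+8/\delta$. Until $\theta$ is fixed in Step 4, $C$ denotes an absolute constant and $C_q$ a constant depending only on $q$. For fixed $n$ all the random quantities below are bounded, so their moments are finite.

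By induction $|u_t|\le T_t$. Also $|\hat f|\le T_n=2e\,n^{\delta/4}$, which is the first claim.

We use the following lemma, proved in Appendix B.2.

**Lemma 2.** *Define polynomials in $\lambda$ by $a_0=1$, $b_0=0$ and*
$$
p_t=a_t+b_t,\qquad a_{t+1}=a_t-\theta\lambda p_t,\qquad b_{t+1}=b_t+\kappa a_t,\qquad \bar p_t=\sum_{j<t}p_j .
$$
*For $\lambda\in[0,1]$ and $t\le n$,*
$$
|p_t|\le C(1+\kappa t),\qquad \theta\lambda\sum_{l<n}e^{-\kappa l/2}p_l^2\le C,\qquad |\theta\lambda\bar p_t|\le CL(1\wedge n\lambda).
$$

**Step 1: Decomposition.** Let $s_t=y_t-h_t$ be the amount clipped. Define
$$
U_{t+1}=A_{t+1}h_t(X_{t+1})-\gamma_tV_{t+1},\qquad \xi_{t+1}=U_{t+1}\phi(X_{t+1})-\Phi^*(h_t-\gamma_tf).
$$
By (2), $\mathbb E_t\xi_{t+1}=0$. Feed these martingale differences into the linear population version of (3). That is, start from $\zeta_0=0$ and $\nu_0=0$ and set
$$
W_t=\nu_t+\Phi\zeta_t,\qquad \zeta_{t+1}=\zeta_t-\theta\Phi^*W_t-\theta\xi_{t+1},\qquad \nu_{t+1}=\nu_t+\kappa(W_t-\nu_t).
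$$
By linearity,
$$
W_t=-\theta\sum_{j<t}\Phi\,p_{t-1-j}(G)\,\xi_{j+1}.\tag{4}
$$

Let $D_t=h_t-\gamma_tf-W_t$ and $M=\sum_{t<n}\gamma_t\ge nL/2$. Then $\hat f=f+D+W$, where
$$
D=\frac1M\sum_{t<n}D_t,\qquad W=\frac1M\sum_{t<n}W_t.
$$

Fix any $\beta\in\mathcal H$ and write $\rho=f-\Phi\beta$. Define
$$
e_t=z_t-\beta-\zeta_t,\qquad v_t=u_t-\kappa tf-\nu_t,\qquad c_t=D_t-v_t,\qquad g_t=D_t+s_t.
$$
Substitution in (3) gives
$$
\begin{gathered}
g_t=v_t+\Phi e_t-\rho,\qquad \Phi e_t=c_t+s_t+\rho,\\
e_{t+1}=e_t-\theta\Phi^*g_t-\theta\eta_{t+1},\qquad v_{t+1}=v_t+\kappa c_t,\\
g_{t+1}=(I-\theta\Gamma)g_t+\kappa c_t-\theta\Phi\eta_{t+1}.
\end{gathered}\tag{5}
$$
Here $\eta_{t+1}=A_{t+1}s_t(X_{t+1})\phi(X_{t+1})-\Phi^*s_t$. It satisfies $\mathbb E_t\eta_{t+1}=0$ and $\mathbb E_t\|\eta_{t+1}\|_{\mathcal H}^2\le\|s_t\|^2$.

**Step 2: An energy inequality.** Let
$$
\mathcal E_t=\theta^{-1}\|e_t\|_{\mathcal H}^2+\kappa^{-1}\|v_t\|^2+\|g_t\|^2.
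$$
Since $g_0=-f$, we have $\mathcal E_0\le\theta^{-1}\|\beta\|_{\mathcal H}^2+1$. We drop the index $t$ where it is clear. By (5), the conditional expected increments of the three terms are at most, respectively,
$$
\begin{aligned}
&-2\langle g,\Phi e\rangle+\theta\|\Phi^*g\|_{\mathcal H}^2+\theta\|s\|^2,\\
&\phantom{-}2\langle v,c\rangle+\kappa\|c\|^2,\\
&-\theta\|\Phi^*g\|_{\mathcal H}^2+2\kappa\|g\|\|c\|+\kappa^2\|c\|^2+\theta^2\|s\|^2.
\end{aligned}
$$
The last line uses $\|(I-\theta\Gamma)g\|^2\le\|g\|^2-\theta\|\Phi^*g\|_{\mathcal H}^2$. Since $g=v+c+s$ and $D_t=v+c$,
$$
\langle g,\Phi e\rangle=\big(\|c\|^2+\langle c,s\rangle+\|s\|^2\big)+\langle v,c\rangle+\langle D_t,s\rangle+\langle g,\rho\rangle .
$$
The expression in parentheses is at least $(\|c\|^2+\|s\|^2)/2$.

Now define $O_t=(|W_t|-T_t/2)_+$. Where $s_t>0$ we have $h_t=T_t$, so $D_t\ge-O_t$. Where $s_t<0$ we have $h_t=-T_t$, so $D_t\le O_t$. Hence $-D_ts_t\le O_t|s_t|$ pointwise. Adding the three increments gives
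$$
\mathbb E_t\mathcal E_{t+1}-\mathcal E_t\le-\tfrac34\big(\|c\|^2+\|s\|^2\big)+2\|O_t\|\|s\|+2\kappa\|g\|\|c\|+2\big(\|v\|+\|c\|+\|s\|\big)\|\rho\|.
$$

Apply $2xy\le x^2/8+8y^2$ to the four products that contain $\|c\|$ or $\|s\|$. For the remaining product use $2\|v\|\|\rho\|\le\|v\|^2/(\kappa n)+L\|\rho\|^2$. Since $\kappa^2\le1/n$ and $L\ge1$, we obtain
$$
\mathbb E_t\mathcal E_{t+1}+\tfrac12\|c_t\|^2\le(1+8/n)\mathcal E_t+8\|O_t\|^2+17L\|\rho\|^2.
$$
Put
$$
S=\sum_{t<n}\mathbb E\|c_t\|^2,\qquad \mathcal B=\theta^{-1}\|\beta\|_{\mathcal H}^2+1+nL\|\rho\|^2.
$$
Iterating over $t$ shows that, for an absolute constant $C_0$,
$$
\kappa^{-1}\max_{t\le n}\mathbb E\|v_t\|^2+S\le C_0\Big(\mathcal B+\sum_{t<n}\mathbb E\|O_t\|^2\Big).\tag{6}
$$

**Step 3: Moments of the noise.** For a sequence $F=(F_t)_{t<n}$ of random functions, define the norm
$$
\|F\|_*=\Big(\sum_{t<n}T_t^{2-q}\,\mathbb E\!\int|F_t|^q\,dQ\Big)^{1/q}.
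$$
Since $O_t^2\le(2/T_t)^{q-2}|W_t|^q$,
$$
\sum_{t<n}\mathbb E\|O_t\|^2\le2^{q-2}\|(W_t)\|_*^q.\tag{7}
$$

Let $k_l(x,x')=\langle\phi(x),p_l(G)\phi(x')\rangle_{\mathcal H}$, which is symmetric in $x,x'$. Note that
$$
\int k_l(x,x')^2Q(dx')=\langle\phi(x),Gp_l(G)^2\phi(x)\rangle_{\mathcal H}.
$$
Lemma 2 and the spectral theorem therefore give, for all $x$ and $x'$,
$$
|k_l(x,x')|\le Ce^{\kappa l/4},\qquad \sum_{l<n}e^{-\kappa l/2}\int k_l(x,\cdot)^2\,dQ\le C/\theta.\tag{8}
$$

Put $\bar h_j=|h_j|+\gamma_j$. For $r\ge1$ we have $\mathbb E(V^r\mid X)\le\pi(X)$, and hence
$$
\mathbb E_j\big(|U_{j+1}|^r\mid X_{j+1}=x'\big)\le2^r\pi(x')\bar h_j(x')^r.\tag{9}
$$

For fixed $t$ and $x$, equation (4) writes $W_t(x)$ as a sum of martingale differences $\Delta_j$. They are the centered versions of $-\theta k_l(x,X_{j+1})U_{j+1}$, where $l=t-1-j$. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that
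$$
\mathbb E\Big|\sum_j\Delta_j\Big|^q\le C_q\Big\{\mathbb E\Big(\sum_j\mathbb E_j\Delta_j^2\Big)^{q/2}+\sum_j\mathbb E|\Delta_j|^q\Big\}.
$$
Together with (9), this yields
$$
\mathbb E|W_t(x)|^q\le C_q\theta^q\,\mathbb E\Big\{\Big(\sum_{j<t}\int k_l(x,\cdot)^2\bar h_j^2\,dQ\Big)^{q/2}+\sum_{j<t}\int|k_l(x,\cdot)|^q\bar h_j^q\,dQ\Big\}.
$$

For the first term, use Jensen's inequality with respect to the measure $e^{-\kappa l/2}k_l(x,x')^2Q(dx')$ on pairs $(l,x')$. By (8) its mass is at most $C/\theta$. For the second term, use the pointwise bound in (8). The result is
$$
\mathbb E|W_t(x)|^q\le C_q\theta^{q/2+1}\sum_{j<t}e^{\kappa l(q-2)/4}\int k_l(x,x')^2\,\mathbb E\bar h_j(x')^q\,Q(dx').
$$

Multiply by $T_t^{2-q}\le T_j^{2-q}e^{-\kappa l(q-2)}$. The remaining exponential factor is at most $e^{-\kappa l/2}$. Integrate over $x$, sum over $t$, and apply (8) with the two arguments exchanged. This gives
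$$
\|(W_t)\|_*\le C_q\sqrt\theta\,\|(\bar h_t)\|_*.\tag{10}
$$

**Step 4: Combining the two bounds.** Define $(\mathcal IF)_t=\kappa\sum_{j<t}|F_j|$. Since $q\ge4$, for $j<t$ we have
$$
T_t^{(2-q)/q}\le T_j^{(2-q)/q}e^{-\kappa(t-j)/2}.
$$
Also $\kappa\sum_{l\ge1}e^{-\kappa l/2}\le2$. Young's convolution inequality then gives $\|\mathcal IF\|_*\le2\|F\|_*$.

Let $\tau_t=h_t-u_t$. The definitions give
$$
|\tau_t|\le2T_t,\qquad |u_t|\le(\mathcal I\tau)_t,\qquad |\nu_t|\le\kappa\sum_{j<t}|W_j|,\qquad \tau_t=c_t+(f+W_t-\nu_t).
$$
At each point, either $|\tau_t|\le2|c_t|$ or $|\tau_t|\le2|f+W_t-\nu_t|$. Therefore
$$
|\tau_t|^q\le2^q\big(T_t^{q-2}c_t^2+|f+W_t-\nu_t|^q\big).
$$
Our choice of $q$ ensures $\|(\gamma_t)\|_*^q\le C_q\,nT_0^{2-q}\le C_q$. Since $|f|\le\gamma_t$, it follows that
$$
\|(\bar h_t)\|_*\le3\|(\tau_t)\|_*+C_q\le C_q\big(S^{1/q}+1+\|(W_t)\|_*\big).
$$

Insert this in (10). For $\theta$ small enough in terms of $q$, the last term can be absorbed, giving
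$$
\|(W_t)\|_*^q\le C_q\theta^{q/2}(S+1).
$$
By (7), we can now fix $\theta=\theta(\delta)$ so that $C_0\sum_t\mathbb E\|O_t\|^2\le(S+1)/2$. Then (6) gives
$$
\max_t\mathbb E\|v_t\|^2\lesssim\kappa\mathcal B,\qquad S\lesssim\mathcal B.
$$

Since $D_t=v_t+c_t$,
$$
\mathbb E\|D\|^2\le\frac{2n}{M^2}\Big(n\max_t\mathbb E\|v_t\|^2+S\Big)\lesssim\frac{\mathcal B}{nL}\lesssim\|\rho\|^2+\frac{1+\|\beta\|_{\mathcal H}^2}{N}.
$$
The function $D$ does not depend on $\beta$, and $Q\le P$. Taking the infimum over $\beta$ proves the bound on $D$.

**Step 5: The averaged noise.** By (4),
$$
W=-\frac\theta M\sum_{j<n}\Phi\,\bar p_{n-1-j}(G)\,\xi_{j+1},
$$
so $\mathbb EW=0$. Let $g\in L_2(Q)$ be fixed. Martingale differences are orthogonal, $\bar h_j\le2T_n$, and $\Phi\bar p_l(G)\Phi^*=\Gamma\bar p_l(\Gamma)$. Hence (9) and Lemma 2 give
$$
\mathbb E\langle g,W\rangle^2\lesssim\frac{T_n^2}{M^2}\sum_{l<n}\|\theta\Gamma\bar p_l(\Gamma)g\|^2\lesssim\frac{T_n^2}{n}\|(1\wedge n\Gamma)g\|^2.
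$$
This implies the directional bound. For the last claim, sum over an orthonormal basis of the closed range of $\Phi$ and use
$$
\operatorname{tr}\{(1\wedge n\Gamma)^2\}\le n\wedge\dim\mathcal H.\qquad\square
$$

### A.2 Proof of Theorem 2

Discarding two observations changes $\mathbb P_n\chi$ by $O(1/n)$. Replacing $n$ by $\lfloor n/3\rfloor$ changes (1) by at most a constant factor, and $K(\epsilon\omega)\le K(\omega)$. It suffices to treat one rotation of the folds.

By Theorem 1,
$$
\Delta_1:=\hat\mu-\mu=D_1+W_1,\qquad \Delta_2:=\hat\omega-\omega=D_2+W_2,
$$
and the pairs $(D_1,W_1)$ and $(D_2,W_2)$ are independent. Put $d_n=n\wedge\dim\mathcal H$. The summand of the estimator differs from $\chi(Z)$ by
$$
(1-A\omega)\Delta_1+A(Y-\mu)\Delta_2-A\Delta_1\Delta_2.
$$

Given the first two folds, this difference has mean $-\langle\Delta_1,\Delta_2\rangle$. Its second moment is $\lesssim n^{\delta/2}(\|\Delta_1\|^2+\|\Delta_2\|^2)$, by positivity and the supremum bound in Theorem 1. The expected conditional variance of its average over the third fold is therefore
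$$
\lesssim\frac{n^{\delta/2}}{n}\Big\{K(\mu)+K(\omega)+\frac{n^{\delta/2}d_n}{n}\Big\}.
$$

For the conditional mean, independence and Theorem 1 give
$$
\begin{gathered}
\mathbb E\langle D_1,D_2\rangle^2\lesssim K(\mu)K(\omega),\qquad
\mathbb E\langle W_1,W_2\rangle^2\lesssim n^{\delta}d_n/n^2,\\
\mathbb E\langle D_1,W_2\rangle^2+\mathbb E\langle W_1,D_2\rangle^2\lesssim n^{\delta/2-1}\{K(\mu)+K(\omega)\}.
\end{gathered}
$$
Adding these bounds proves the first claim. The second follows because $K(\mu)$, $K(\omega)$ and $\operatorname{Var}\chi$ are bounded. $\square$

### A.3 Proof of Theorem 3 and Corollaries 1 and 2

In every model considered, the lower bound $1/n$ follows by taking $X$ constant and $\pi=1/2$. The problem is then to estimate a Bernoulli mean.

**Theorem 3.** Let $d'=\lfloor d\wedge N\rfloor$. The Gram condition implies that any values $w_0,\dots,w_{d'}$ at $x_0,\dots,x_{d'}$ are interpolated by some $\Phi\beta$ with $\|\beta\|_{\mathcal H}^2\le\sum_kw_k^2/c_0$. Hence $\mathcal D(d',a,b)\subset\mathcal P_\phi(R_1,R_2)$ for
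$$
a=\tfrac12\wedge R_1\sqrt{c_0/d'},\qquad b=(1-2\epsilon)\wedge R_2\sqrt{c_0/d'}.
$$
The hypotheses make $b^2d'$ at least a large multiple of $\log^2n$. Lemma 1 then gives a lower bound of order $(a^2d')(b^2d')/N^2$, as claimed.

**Corollary 1.** Run the estimator with features $(1,\phi)/\sqrt2$. Since $|\alpha_i|\le1/\epsilon+R_i$, we have $K(\mu)\lesssim r_1$ and $K(\omega)\lesssim r_2$. Theorem 2 gives the upper bound. If $r_1r_2\ge n^{\delta-1}$, then $R_2^2\ge n^\delta\log n$, so Theorem 3 applies for large $n$.

**Corollary 2.** For the upper bounds, use the dummy variables divided by $\sqrt m$ in the additive model and $x/\sqrt d$ in the dense model. Add an intercept in both cases. Then $\dim\mathcal H\le d+1$ and $K(\mu)+K(\omega)\lesssim d/N$. With $\delta=1/4$, Theorem 2 gives
$$
\mathbb E(\hat\psi-\mathbb P_n\chi)^2\lesssim\frac{d^2}{N^2}+\frac{n^{1/4}d}{n^2}\lesssim\frac{d^2}{N^2}+\frac{\log^2n}{n^{3/2}}.
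$$
Together with $R^*\le1$, this proves the upper bound and the expansion. If only one function is restricted, the risk is $\lesssim d/N+n^{-3/4}$.

For the lower bounds, we may assume that $d$ exceeds a large multiple of $\log^2n$, since otherwise $1/n$ dominates.

In the additive model, some variable has at least $d/m$ levels. Choose one point of $\mathcal X$ for each of its levels, keeping at most $\lfloor N\rfloor+1$ points, and set the effects of the other variables to zero. Lemma 1 applies with $a=1/2$ and $b=1-2\epsilon$.

In the dense model, take a Hadamard matrix whose order is the largest power of two not exceeding $d$. Pad its rows with ones to length $d$. Their normalized Gram matrix is at least $I/2$, so Theorem 3 applies with $R_1=R_2=\sqrt d$.

These lower bounds also hold in the larger models that restrict only one function. $\square$

### A.4 Proof of Theorem 4

For necessity, use the variable with the most levels as in A.3, and apply Lemma 1 with small constants $a$ and $b$. The required logistic coefficients then lie in $[-B,B]$. The risk is bounded away from zero along any subsequence on which $d/N$ is.

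For sufficiency, fix an integer $H\ge1$. We use a number of folds that depends only on $H$ and the links. Each fold has size $2n_1$, with $n_1\asymp n$. Let $\ell>0$ be chosen below and put $\Lambda=e^\ell$. Write $p_j=\mathbb E\phi_j(X)$, and ignore coordinates with $p_j=0$.

**Step 1: A preconditioner.** From a fresh fold, take a Poisson$(n_1)$ number of observations. Assign each to coordinate $j$ with probability $\phi_j(X)$, and to no coordinate otherwise. The counts $C_j$ are independent Poisson variables with means $\lambda_j=n_1p_j$.

We analyze the construction as if folds were never exhausted. Exhaustion has exponentially small probability, and we project the final estimate onto $[0,1]$, so it changes the risk by $o(1)$.

With $\mathcal L_k$ the Laguerre polynomials, set
$$
\hat w_j=\frac{n_1}{2}\cdot\frac{1-2^{-(C_j+1)}\mathcal L_{C_j+1}(\ell)}{C_j+1}.
$$
We use two classical facts, in which $J_0$ is the Bessel function (Szegő, 1975, equations (5.1.16) and (7.21.3)):
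$$
\sum_{k\ge0}\mathcal L_k(\ell)\frac{x^k}{k!}=e^xJ_0(2\sqrt{\ell x}),\qquad |\mathcal L_k(\ell)|\le e^{\ell/2}.
$$
The first gives
$$
w_j:=\mathbb E\hat w_j=\frac{1-e^{-\lambda_j/2}J_0(\sqrt{2\ell\lambda_j})}{2p_j}.
$$

We have $|J_0(x)|\le1-c(1\wedge x^2)$ for an absolute $c>0$. Indeed, $J_0(x)=1-x^2/4+O(x^4)$ near zero, $|J_0(x)|<1$ for $x>0$, and $J_0$ vanishes at infinity. Consequently
$$
0<p_jw_j\le1,\qquad 1/w_j\lesssim p_j+1/(n_1\ell).\tag{11}
$$

We also have
$$
\mathbb E\hat w_j^2\le\Lambda\,(n_1^2\wedge2p_j^{-2}),\qquad \operatorname{Var}(p_j\hat w_j)\lesssim\Lambda/\lambda_j.\tag{12}
$$
The first bound follows from $\mathbb E(C_j+1)^{-k}\le1\wedge k!\lambda_j^{-k}$. The same inequality and Cauchy–Schwarz give $\mathbb E\{\lambda_j/(C_j+1)-1\}^2\lesssim1/\lambda_j$. The Laguerre term in $2p_j\hat w_j$ has second moment at most
$$
\Lambda\lambda_j^2\,\mathbb E4^{-C_j}=\Lambda\lambda_j^2e^{-3\lambda_j/4}\lesssim\Lambda/\lambda_j.
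$$
Together these prove the second bound.

**Step 2: A population iteration.** Let $(V,f,\sigma)$ be either $(AY,\mu,\sigma_1)$ or $(\epsilon,\epsilon\omega,\sigma_2)$. Start from $\beta^0=0$ and set
$$
\beta_j^{k+1}=\beta_j^k+w_j\,\mathbb E\big[\phi_j(X)\{V-A\sigma(\Phi\beta^k(X))\}\big].
$$
By (11), $\|\beta^k\|_\infty\le k$. Let $\bar f=H^{-1}\sum_{k<H}\sigma(\Phi\beta^k)$, which takes values in $[0,1]$.

Suppose that $f=\sigma(\Phi\beta)$ with $\|\beta\|_\infty\le B$, and write $e_k=\sigma(\Phi\beta^k)-f$. Since $\sigma$ is nondecreasing and 1-Lipschitz,
$$
\langle e_k,\Phi(\beta^k-\beta)\rangle\ge\|e_k\|^2.
$$
By Cauchy–Schwarz and (11),
$$
\sum_jw_j\Big(\int\phi_je_k\,dQ\Big)^2\le\sum_j\int\phi_je_k^2\,dQ\le\|e_k\|^2.
$$
So $\sum_j(\beta_j^k-\beta_j)^2/w_j$ decreases by at least $\|e_k\|^2$ at step $k$. Summing over $k$ and using (11) gives
$$
\|\bar f-f\|^2\le\frac{CB^2}{H}\Big(1+\frac{d}{n_1\ell}\Big),\tag{13}
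$$
where $C$ is absolute.

Choose a polynomial $\tilde\sigma$ within $\iota=2^{-H}/H$ of $\sigma$ on $[-H,H]$. Define $\tilde\beta^k$ and $\tilde f$ as above, with $\tilde\sigma$ in place of $\sigma$. One step at most doubles the supremum distance between the two iterations and adds $\iota$. By induction, for $k<H$,
$$
\|\tilde\beta^k-\beta^k\|_\infty\le(2^k-1)\iota,\qquad |\Phi\tilde\beta^k|\le H.
$$
Hence $\sup_x|\tilde f(x)-\bar f(x)|\le1/H$, whether or not the model for $f$ is correct.

**Step 3: Unbiased estimation of the iteration.** For a random function $g$, put
$$
\mathcal M(g)=\sup_x\mathbb E(1+|g(x)|)^2,\qquad \mathcal V(g)=\iint|\operatorname{Cov}\{g(x),g(x')\}|\,P(dx)P(dx').
$$
Call $g$ *admissible* if it uses at most $C$ folds, $\mathcal M(g)\le C\Lambda^C$ and $\mathcal V(g)\le C\Lambda^C/n_1$. In this step $C$ may depend on $H$ and the polynomials, but not on $n$, $d$, $\ell$ or the distribution.

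Constants are admissible. So are linear combinations and products of a bounded number of independent admissible functions. For products, this follows from
$$
\operatorname{Cov}\{gh(x),gh(x')\}=\operatorname{Cov}\{g(x),g(x')\}\,\mathbb E\{h(x)h(x')\}+\mathbb Eg(x)\,\mathbb Eg(x')\operatorname{Cov}\{h(x),h(x')\}.
$$
By using independent copies, any fixed polynomial of $\mathbb Eg$ is thus the mean of an admissible function.

Next, let $g$ be admissible. Compute $\hat w$ on one fresh fold. On another, let $S_j$ be the average of $\phi_j(X)\{V-Ag(X)\}$ over $n_1$ observations. We claim that
$$
g'=\sum_j\hat w_jS_j\,\phi_j
$$
is admissible.

First, $\mathbb ES_j^2\le\mathcal M(g)(p_j^2+p_j/n_1)$. By (12), $\mathbb E(\hat w_jS_j)^2\le4\Lambda\mathcal M(g)$. Since $\sum_j\phi_j\le1$, this bounds $\mathcal M(g')$.

Second, independence gives
$$
\operatorname{Cov}(\hat w_jS_j,\hat w_kS_k)=\mathbb E(\hat w_j\hat w_k)\operatorname{Cov}(S_j,S_k)+1\{j=k\}\operatorname{Var}(\hat w_j)(\mathbb ES_j)^2.
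$$
Conditioning on $g$ and using $\sum_j\phi_j\le1$ shows that
$$
\sum_{j,k}|\operatorname{Cov}(S_j,S_k)|\le\mathcal V(g)+2\mathcal M(g)/n_1.
$$
Also $(\mathbb ES_j)^2\le\mathcal M(g)p_j^2$. Therefore (12) and $\sum_jp_j\le1$ give
$$
\mathcal V(g')\le\sum_{j,k}p_jp_k|\operatorname{Cov}(\hat w_jS_j,\hat w_kS_k)|\lesssim\Lambda\{\mathcal V(g)+\mathcal M(g)/n_1\}.
$$
This proves the claim.

If $\mathbb Eg=\tilde\sigma(\Phi\tilde\beta^k)$, then $\mathbb Eg'=\Phi\tilde\beta^{k+1}-\Phi\tilde\beta^k$. By induction on $k$, the function $\tilde f$ is the mean of an admissible function computed from the data.

**Step 4: The estimator.** Apply Step 3 to both nuisance functions on separate folds, dividing by $\epsilon$ for the second. This gives independent $\hat\mu$ and $\hat\omega$, with means $\tilde\mu$ and $\tilde\omega$. On a last fold, average
$$
\hat\mu(X)+AY\hat\omega(X)-A\hat\omega(X)\hat\mu(X).
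$$

Each of the three terms is a bounded variable times an admissible function. The variance of the average is therefore $\lesssim C\Lambda^C/n_1$, with $C$ as in Step 3. Taking $\ell=(\log n_1)/(2C)$ makes it tend to zero.

The bias is $-\langle\tilde\mu-\mu,\tilde\omega-\omega\rangle$. Both factors are bounded in terms of $\epsilon$, and (13) applies to at least one of them. For fixed $H$, the hypothesis $d=o(n\log n)$ gives $d/(n_1\ell)\to0$. Hence
$$
\limsup_{n\to\infty}\ \sup_\phi R^*(\mathcal G_\phi)\le C_\epsilon(1+B^2)/H,
$$
where $C_\epsilon$ does not depend on $H$. The auxiliary randomization can be averaged out without increasing the risk. Since $H$ is arbitrary, the proof is complete. $\square$

## B Proof of Auxiliary Results

### B.1 Proof of Lemma 1

Positivity holds because $b\le1-2\epsilon$ implies $1/(1-\epsilon)\le2-b$ and $2+b\le1/\epsilon$.

**Matching moments.** Let $J=\lceil2\log n\rceil$ and $r=1/(4J^2)$. For a polynomial $F$ of degree at most $J$, Markov's inequality gives
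$$
\sup_{[0,1]}|F'|\le2J^2\sup_{[0,1]}|F|.
$$
It follows that $\sup_{[0,1]}|F|\le\sup_{[r,1]}|F|+\frac12\sup_{[0,1]}|F|$, and so $|F(0)|\le2\sup_{[r,1]}|F|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[r,1]$ with total variation at most 2 and
$$
\int x^j\,d\nu=1\{j=0\},\qquad 0\le j\le J.
$$
Let $U$ have law $\frac r{2x}|\nu|(dx)$ on $[r,1]$, with the remaining mass at zero. Let $g=d\nu/d|\nu|$, with $g(0)=0$. Then
$$
\mathbb EU\le r,\qquad \mathbb E\{g(U)U\}=r/2,\qquad \mathbb E\{g(U)U^j\}=0\quad(2\le j\le J+1).\tag{14}
$$

**Two priors.** Let $S$ be a sign independent of $U$, with $\mathbb P(S=s)=(2+sb)/4$. Under the two priors, labeled $\pm$, draw a second sign $T$ with
$$
\mathbb P(T=t\mid U,S)=\{1\pm g(U)St\}/2.
$$
Take independent copies $(U_k,S_k,T_k)$ for $k=1,\dots,d$. Put $M=J/(32n)$ and $\Sigma=1+M\sum_kU_k$, and set
$$
P(x_0)=\frac1\Sigma,\qquad P(x_k)=\frac{MU_k}{\Sigma},\qquad \omega(x_k)=2+bS_k,\qquad \mu(x_k)=\frac12+aT_k.
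$$
Untreated outcomes are fair coins.

**Separation.** We have $\psi=\frac12+aM\sum_kU_kT_k/\Sigma$. By (14) and $\mathbb ES=b/2$, the sum $M\sum_kU_kT_k$ has mean $\pm\Delta$, where
$$
\Delta=dMrb/4\asymp bd/N.
$$
Its variance is at most $dM^2r$. By Chebyshev's inequality, it lies within $\Delta/2$ of its mean except with probability at most $256J^2/(db^2)$. This is at most $1/16$ when $C$ is large.

Also $\mathbb P(\Sigma>2)\le dMr\le1/256$. Under the respective priors, therefore,
$$
\pm(\psi-\tfrac12)\ge a\Delta/4
$$
with probability at least $7/8$.

**Indistinguishability.** Draw a Poisson$(2n\Sigma)$ number of observations. There are at least $n$ of them, except with probability at most $e^{-n/4}$. The data from different categories are independent under either prior, and the data from $x_0$ have the same law under both.

Put $\lambda=2nM=J/16$. Consider the event that a given category $k\ge1$ has $j$ observations whose treatments and outcomes form the sequence $o$. Let $\Pi_j(o\mid s,t)$ be the probability of $o$ given $j$ and the two signs. The difference between the probabilities of this event under the two priors is
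$$
\mathbb E\Big\{g(U)e^{-\lambda U}\frac{(\lambda U)^j}{j!}\Big\}\ \sum_{s,t}\frac{2+sb}{4}\,st\,\Pi_j(o\mid s,t).
$$

If no observation is treated, $\Pi_j$ does not depend on $t$, and the sum vanishes. If $j=1$ and the observation is treated, $\Pi_1$ equals $1/(2+sb)$ times a function of $t$, and the sum again vanishes.

For $j\ge2$, the absolute values of the sums add to at most 2 over all $o$. Expand $e^{-\lambda U}$ and use (14). The total variation distance for one category is then at most
$$
\sum_{l\ge J+2}\frac{(2\lambda)^l}{l!}\le\sum_{l\ge J+2}(e/8)^l\le e^{-J}.
$$
For the whole experiment it is at most $de^{-J}\le(\log n)/n$.

Apply any estimator to the first $n$ observations, and test between the priors by the sign of $\hat\psi-\frac12$. The two error probabilities sum to at least $1-(\log n)/n$. For large $n$, the estimator must therefore err by at least $a\Delta/4$ with probability at least $1/4$ under one of the priors. This proves the lemma. $\square$

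### B.2 Proof of Lemma 2

Let $F_t=a_t^2+\theta\lambda b_t^2/\kappa+\theta\lambda p_t^2$, so that $F_0\le2$. Since $p_{t+1}=(1-\theta\lambda)p_t+\kappa a_t$,
$$
p_{t+1}^2\le(1-\theta\lambda)p_t^2+2\kappa|p_ta_t|+\kappa^2a_t^2.
$$
Expanding the other two squares, and using $\kappa\le1/8$ and $\kappa^2\le1/n$, gives
$$
F_{t+1}-F_t\le-\theta\lambda(2-\kappa-\kappa^2)a_t^2+2\theta\lambda\kappa|p_ta_t|\le-\theta\lambda a_t^2+\frac2nF_t.
$$
Hence, for $t\le n$,
$$
F_t+\theta\lambda\sum_{j<t}a_j^2\le2e^2.
$$

In particular $|a_t|\le C$, so $|b_t|\le C\kappa t$. This proves the first claim.

The second claim follows from $\theta\lambda\sum_ta_t^2\le C$, $\theta\lambda b_t^2\le C\kappa$ and $\kappa\sum_te^{-\kappa t/2}\le C$.

For the third, $\theta\lambda\bar p_t=1-a_t$ is bounded. The first claim also gives $|\bar p_t|\le CnL$. Therefore
$$
|\theta\lambda\bar p_t|\le C(1\wedge nL\lambda)\le CL(1\wedge n\lambda).\qquad\square
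$$
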